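# Minimal Environments for Dimension-Free Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Depolarizing noise gives the best trade-off between privacy and fidelity in quantum local differential privacy (QLDP). On $n$ qubits, however, it has Kraus rank $N^2$, where $N=2^n$, and therefore needs $2n$ clean ancilla qubits. For mechanisms with positive worst-case fidelity, known results imply that a finite privacy parameter $\varepsilon$ first becomes possible at Kraus rank $2N-1$. They leave open whether $\varepsilon$ can stay bounded near that rank as $N$ grows.

This paper shows that it cannot. Every $\varepsilon$-QLDP mechanism on $\mathbb C^N$ with positive worst-case fidelity has Kraus rank at least $(2+\eta(\varepsilon))N-4$, for an explicit $\eta(\varepsilon)>0$. Conversely, for any fixed $\eta>0$, a mixture of $\lceil(2+\eta)N\rceil$ unitaries matches the utility of depolarizing noise at an additive privacy cost that depends only on $\eta$. Hence $n+2$ clean ancilla qubits are necessary and sufficient for positive fidelity with $\varepsilon$ bounded as $n\to\infty$. If the ancillas must interact with the data one at a time, with no other memory, the required number rises to $n+\log_2 n+O_\varepsilon(1)$ for each fixed $\varepsilon>0$. The rank bound comes from a general theorem: the distortion of a complex bilinear map $\mathbb C^N\times\mathbb C^N\to\mathbb C^{2N+o(N)}$ must tend to infinity.

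**Keywords:** Quantum Computing, Local Differential Privacy, Kraus Rank, Lower Bounds.

## 1 Introduction

A user who sends a quantum state to an untrusted server can protect it by adding noise first. Quantum local differential privacy (QLDP) [8] makes this protection precise: changing the input may change the probability of any measurement outcome by a factor of at most $e^\varepsilon$. Guan [4] proved that depolarizing noise maximizes fidelity and trace distance utility among unital $\varepsilon$-QLDP mechanisms. Nuradha, Bhalerao and Leditzky [14] later removed the unitality assumption. The trade-off itself therefore cannot be improved.

The amount of noise used to achieve it can. A mechanism hides information by moving it into an environment that the user withholds, and the least dimension of this environment is the Kraus rank. On an $N$-dimensional system, depolarizing noise has the largest possible rank, $N^2$. Theorem 3 and Corollary 2 of [4] state that this rank is necessary for any finite $\varepsilon$. That statement is incorrect (see Example 1). The approximately randomizing channels of [6, 2] already give constant $\varepsilon$ at rank $O(N)$. For mechanisms with positive worst-case fidelity, the exact threshold for finite $\varepsilon$ is $2N-1$ [15, 1].

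A finite $\varepsilon$ offers little protection if it grows with the system. We call privacy *dimension-free* when $\varepsilon$ stays bounded as $N\to\infty$, and we ask two questions about it:

1. How small can the environment of a mechanism with dimension-free privacy be?
2. Does the answer change if the noise is applied in small independent steps?

We always require positive worst-case fidelity. This weak condition excludes mechanisms such as the one that outputs a fixed pure state. Under it, the first question has an exact answer when counted in qubits.

| Clean ancilla qubits for $n$ data qubits | Least achievable $\varepsilon$ |
|---|---|
| at most $n$ | $\infty$ (from [15, 1]) |
| $n+1$ | finite, but at least $(\frac12-o(1))\ln n$ |
| $n+2$ | at most $24$ |

The middle row is the main difficulty. Dimension counting cannot prove it, because with $n+1$ ancillas there are mechanisms under which every nonzero measurement operator has positive probability on every input. We instead study the small singular values of the derivative of a bilinear map built from the Kraus matrices. This shows that $\varepsilon$ diverges, although it does not determine how fast.

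Our contributions are:

1. *Proving* that dimension-free privacy with positive fidelity requires Kraus rank $(2+\Omega(1))N$, for unital and non-unital mechanisms alike (Theorems 1 and 2).
2. *Showing* that the constant $2$ is sharp. Any fixed larger constant gives the whole optimal privacy–utility curve, up to an additive constant in $\varepsilon$ (Theorem 3).
3. *Determining*, for fixed $\varepsilon>0$ and positive fidelity, that $n+\log_2n+O_\varepsilon(1)$ steps of Kraus rank at most two are necessary and sufficient (Theorems 4 and 5).

### 1.1 Related Works

**Finite versus Dimension-Free Privacy.** For mechanisms with positive fidelity, finite $\varepsilon$ means that every output is invertible. Accardi and Souissi [1] show that the least Kraus rank of such a channel is $2N-1$, using Parthasarathy's theorem on completely entangled subspaces [15]. Hayden, Leung, Shor and Winter [6] and Aubrun [2] construct channels whose outputs all lie between $(1-\delta)I/N$ and $(1+\delta)I/N$. Aubrun uses $O(N/\delta^2)$ unitaries, and Lancien and Winter [11] treat the compression of general channels. Together these works place the cost of dimension-free privacy between $n+1$ and $n+O(1)$ ancillas. To our knowledge, no earlier result excluded bounded $\varepsilon$ even at rank exactly $2N-1$.

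**Injectivity versus Stability.** A similar distinction appears in inverse problems. Kech and Krahmer [10] find optimal measurement counts for injectivity of bilinear maps. Balan and Wang [3] conjecture that real phase retrieval is exponentially unstable at the minimal number of frame vectors, and exponential instability is known for random frames [17]. Theorem 1 gives a much slower rate, but it applies to every complex bilinear map, with no assumption of randomness or rank-one structure.

**Probabilistic versus Variational Techniques.** Theorem 3 uses the standard combination of nets and small-ball estimates. Close precedents are [2, 12] and, for random subspaces near the critical dimension, [5, Proposition 11]. The main new argument is the proof of Theorem 1. Its idea of moving along directions of small derivative comes from Hessian descent for random polynomial systems [13]. For an arbitrary map we must also prove that such directions exist and do not run out. Theorem 4 uses the swap expansion familiar from random tensor networks [7]. Its factor $t+1$ parallels the norm growth of products of free random variables [9].

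## 2 Preliminaries

This section fixes the notation. Throughout, $N\ge2$, and $N=2^n$ whenever we count qubits. We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm.

### 2.1 Quantum Mechanism

A *mechanism* on $\mathbb C^N$ is a map

$$\mathcal E(\rho)=\sum_{k=1}^K E_k\rho E_k^\dagger,\qquad \sum_kE_k^\dagger E_k=I,$$

where the $E_k$ are $N\times N$ matrices. The least possible $K$ is its *Kraus rank* $K(\mathcal E)$. The mechanism is a *mixture of $K$ unitaries* if every $E_k$ is a multiple of a unitary. Such a mechanism is unital.

### 2.2 Privacy and Utility

**Definition 1** ([8, 4]). A mechanism $\mathcal E$ is *$\varepsilon$-QLDP* if $\operatorname{tr}(M\mathcal E(\rho))\le e^\varepsilon\operatorname{tr}(M\mathcal E(\sigma))$ for all states $\rho,\sigma$ and all $0\le M\le I$. Equivalently, $\mathcal E(\rho)\le e^\varepsilon\mathcal E(\sigma)$ for all $\rho,\sigma$. The least such $\varepsilon$ is $\varepsilon^*(\mathcal E)$.

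We use the fidelity and anti-trace distance utilities of [4]:

$$F(\mathcal E)=\min_{|\psi|=1}\psi^\dagger\mathcal E(\psi\psi^\dagger)\psi,\qquad \hat T(\mathcal E)=1-\max_\rho\tfrac12\|\mathcal E(\rho)-\rho\|_1 .$$

Over all $\varepsilon$-QLDP mechanisms, the maximum of either utility is [4, 14]

$$F^*(\varepsilon)=\frac{e^\varepsilon}{e^\varepsilon+N-1}.$$

**Example 1.** The qubit mechanism $\frac13(X\rho X+Y\rho Y+Z\rho Z)=\frac13(2I-\rho)$ has Kraus rank $3<N^2$. Its outputs lie between $I/3$ and $2I/3$, so it is $(\ln2)$-QLDP. Thus a positive definite Choi matrix, which is the criterion in [4, Theorem 3], is sufficient for finite $\varepsilon^*$ but not necessary. The optimality of depolarizing noise in [4] is unaffected.

## 3 Quantum Threat and Resource Model

As in [4], the adversary knows the mechanism, receives its output and may measure it in any way. The adversary has no access to the environment. We consider two ways for the user to produce noise. Neither restricts gate complexity.

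In the **joint model**, the user applies a unitary to the data and $t$ clean ancilla qubits, initially in the state $|0\rangle$. The ancillas are then discarded, and none is reset or reused. By Stinespring's theorem, this realizes exactly the mechanisms of Kraus rank at most $2^t$. In particular, it covers unitaries chosen by a secret $t$-bit key. The best privacy available at a given rank is

$$\varepsilon_{\min}(N,K)=\inf\{\varepsilon^*(\mathcal E):\ K(\mathcal E)\le K,\ F(\mathcal E)>0\}.$$

In the **sequential model**, each ancilla interacts with the data and is discarded before the next one arrives. No measurement record or other memory is kept. This realizes exactly the compositions of $t$ mechanisms of Kraus rank at most two. Bit flip, phase flip, phase damping and amplitude damping all have rank at most two. The model therefore includes $t$ single-qubit uses of these noises with arbitrary unitaries in between. How to obtain privacy from these noises is a question raised in [4].

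## 4 Lower Bounds on Kraus Rank

In this section we translate QLDP into a property of bilinear maps and then bound the target dimension of maps with that property. All proofs are in the appendix.

### 4.1 From QLDP to Bilinear Maps

**Lemma 1.** Suppose that $\mathcal E$ is $\varepsilon$-QLDP with $\varepsilon<\infty$ and $F(\mathcal E)>0$. Then there is a complex bilinear map $f:\mathbb C^N\times\mathbb C^N\to\mathbb C^{K(\mathcal E)}$ such that

$$e^{-\varepsilon}\le|f(x,y)|\le1\qquad\text{for all unit vectors }x,y .$$

The induced linear map on $\mathbb C^N\otimes\mathbb C^N$ has no nonzero product vector in its kernel. A subspace with this property has dimension at most $(N-1)^2$ [15]. This recovers the known threshold.

**Proposition 1** ([15, 1]). If $\varepsilon^*(\mathcal E)<\infty$ and $F(\mathcal E)>0$, then $K(\mathcal E)\ge2N-1$.

### 4.2 Distortion near the Threshold

The *distortion* of $f$ is the ratio of the largest to the smallest value of $|f(x,y)|$ on unit vectors. Our main theorem says that bounded distortion requires linearly many coordinates beyond the threshold.

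**Theorem 1.** Let $m\ge0$ be an integer and let $0<\gamma\le1$. Suppose that a complex bilinear map $f:\mathbb C^N\times\mathbb C^N\to\mathbb C^{2N+m}$ satisfies $\gamma\le|f(x,y)|\le1$ for all unit vectors $x,y$. Then

$$m+3\ \ge\ \frac N{200}\,\gamma^{202/\gamma^2}.$$

The proof studies the derivative of $f$ at a point $z=(x,y)$. This is the $(2N+m)\times2N$ matrix $J(z)$ given by

$$J(z)(u,v)=f(u,y)+f(x,v).$$

It is linear in $z$, and the Cauchy–Schwarz inequality gives

$$\|J(x,y)\|^2\le|x|^2+|y|^2. \tag{1}$$

Let $\mathbb S$ be the set of pairs of unit vectors. For a matrix $A$, let $\nu_a(A)$ be the number of eigenvalues of $A^\dagger A$ smaller than $a$. For functions of a complex variable $\zeta$, write $\partial=\partial/\partial\zeta$ and $\Delta=\partial^2/\partial\zeta\,\partial\bar\zeta$.

The first ingredient bounds the Laplacian of a spectral sum along a complex line. For suitable sums, only the small singular values and the $m$ surplus rows can contribute negatively.

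**Lemma 2.** Let $A,B$ be $(p+m)\times p$ complex matrices. Let $h$ be a real $C^2$ function on $[0,\infty)$, and put $H(s)=sh'(s)$. Then

$$\Phi(\zeta)=\operatorname{tr}h\big((A+\zeta B)^\dagger(A+\zeta B)\big)$$

is $C^2$, and $\partial\Phi(0)=\operatorname{tr}(h'(A^\dagger A)A^\dagger B)$. If, for some $a,L>0$, we have $H'\ge-L$ everywhere and $H'\ge0$ on $[a,\infty)$, then

$$\Delta\Phi(0)\ge-L\|B\|^2\big(2\nu_a(A)+m\big).$$

We apply this lemma at two extremal points of $\mathbb S$. The first application shows that, when $m$ is small, the derivative has many small singular values somewhere.

**Lemma 3.** Under the assumptions of Theorem 1, for every $0<a\le1$ there is a point $z\in\mathbb S$ with

$$9\,\nu_a(J(z))\ge2aN-4m .$$

The second shows that it cannot have many small singular values anywhere.

**Lemma 4.** Under the assumptions of Theorem 1, with $a=\gamma^2/6$, every $z\in\mathbb S$ satisfies

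$$\nu_a(J(z))\le\tfrac{27}{8}(m+3)\,\gamma^{-200/\gamma^2}.$$

The reason for Lemma 4 is as follows. Along a direction where $J(z)$ is small, $|x||y|$ grows faster on average than $|f(x,y)|$, so the normalized value of $f$ falls. By Lemma 2, each constant-factor fall reduces the supply of such directions by only a constant factor. A large supply would therefore allow a descent below $\gamma$. The proof carries this out through a single maximization.

Comparing Lemmas 3 and 4 gives Theorem 1. Lemma 1 then turns it into a statement about privacy.

**Theorem 2.** Every $\varepsilon$-QLDP mechanism $\mathcal E$ on $\mathbb C^N$ with $\varepsilon<\infty$ and $F(\mathcal E)>0$ satisfies

$$K(\mathcal E)\ge(2+\eta(\varepsilon))N-4,\qquad \eta(\varepsilon)=\tfrac1{200}\exp\big(-202\,\varepsilon e^{2\varepsilon}\big).$$

We have not optimized the constants. What matters here is that $\eta(\varepsilon)$ is positive and independent of $N$, however large $\varepsilon$ is.

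**Remark 1.** A small additive error does not avoid the bound. Suppose that $\mathcal E$ is $(\varepsilon,\delta)$-QLDP, with $F(\mathcal E)>0$ and $\delta\le e^{-\varepsilon}F(\mathcal E)/4$. Rank-one measurements give $\mathcal E(\rho)\le e^\varepsilon\mathcal E(\sigma)+\delta I$. Hence $\omega=\mathcal E(I/N)$ satisfies $\omega\ge e^{-\varepsilon}(F(\mathcal E)-\delta)I\ge3\delta I$, and so

$$\tfrac23e^{-\varepsilon}\omega\le\mathcal E(\rho)\le\tfrac43e^\varepsilon\omega .$$

The proof of Lemma 1 needs only such a two-sided bound. Theorem 2 therefore holds with $\varepsilon+\frac12\ln2$ in place of $\varepsilon$.

## 5 Optimal Mechanisms for Ancilla Counts

This section gives constructions that match the lower bounds, first in the joint model and then in the sequential model. Both constructions are probabilistic, and we make no claim that they have small circuits.

### 5.1 Joint Mechanisms

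**Theorem 3.** Let $K\ge2N-1$ and $\varepsilon\ge0$. There is a mixture $\mathcal E$ of $K$ unitaries on $\mathbb C^N$ with

$$F(\mathcal E)\ge F^*(\varepsilon),\qquad\hat T(\mathcal E)\ge F^*(\varepsilon),\qquad\varepsilon^*(\mathcal E)\le\varepsilon+4+\frac{10K}{K-2N+2}.$$

Theorems 2 and 3 characterize the ranks at which dimension-free privacy is possible.

**Corollary 1.** Let $K_N\ge2N-1$ be a sequence of integers. Then $\varepsilon_{\min}(N,K_N)$ is bounded if and only if $\liminf_NK_N/N>2$. Moreover, for $N=2^n$:

1. $\varepsilon_{\min}(N,2^t)=\infty$ for $t\le n$;
2. $(\frac12-o(1))\ln n\le\varepsilon_{\min}(N,2^{n+1})\le10N+4$;
3. $\varepsilon_{\min}(N,2^{n+2})\le24$.

By Theorem 3, $n+2$ ancillas reproduce the utility of every optimal depolarizing mechanism, at an extra cost of at most $24$ in $\varepsilon$. The mechanisms are mixtures of unitaries, so $n+2$ is also the optimal length of a classical key for dimension-free privacy, where the key need not be uniform.

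### 5.2 Sequential Mechanisms

Using the ancillas one at a time has an unbounded additional cost.

**Theorem 4.** Let $\mathcal E$ be a composition of $t$ mechanisms on $\mathbb C^N$, each of Kraus rank at most two. If $\mathcal E$ is $\varepsilon$-QLDP with $\varepsilon<\infty$ and $F(\mathcal E)>0$, then

$$e^\varepsilon\ge\frac{(t+1)N}{6\cdot2^t}.$$

In particular, $t\ge n+\log_2n-\varepsilon\log_2e-3$ when $N=2^n$.

The logarithmic term, including its coefficient, is sharp.

**Theorem 5.** For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For every $n\ge1$, some composition of at most $n+\log_2n+C(\varepsilon)$ mechanisms on $n$ qubits, each of Kraus rank at most two, is $\varepsilon$-QLDP and has fidelity utility at least $e^{-\varepsilon}/N\ge e^{-2\varepsilon}F^*(\varepsilon)$.

The construction erases about $\log_2n$ data qubits and uses them as working memory. It uses general rank-two steps, whereas Theorem 4 also applies when the steps are restricted to a fixed noise such as bit flip.

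## 6 Conclusion

For mechanisms with positive worst-case fidelity, finite privacy and dimension-free privacy have different thresholds. Finite privacy begins at Kraus rank $2N-1$, while dimension-free privacy needs a surplus proportional to $N$. It costs exactly $n+2$ ancillas in the joint model. For fixed $\varepsilon>0$, it costs $n+\log_2n+O_\varepsilon(1)$ ancillas in the sequential model. The growth rate of $\varepsilon$ with $n+1$ joint ancillas remains open, and the two bounds in Corollary 1(2) are far apart.

## References

[1] L. Accardi and A. Souissi. Positivity improving quantum Markov operators. arXiv:2611.10042, 2026.

[2] G. Aubrun. On almost randomizing channels with a short Kraus decomposition. *Commun. Math. Phys.* 288, 2009.

[3] R. Balan and Y. Wang. Invertibility and robustness of phaseless reconstruction. *Appl. Comput. Harmon. Anal.* 38, 2015.

[4] J. Guan. Optimal mechanisms for quantum local differential privacy. *ACM CCS*, 2025. arXiv:2407.13516.

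[5] A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

[6] P. Hayden, D. Leung, P. W. Shor and A. Winter. Randomizing quantum states: constructions and applications. *Commun. Math. Phys.* 250, 2004.

[7] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang. Holographic duality from random tensor networks. *JHEP*, 2016.

[8] C. Hirche, C. Rouzé and D. Stilck França. Quantum differential privacy: an information theory perspective. *IEEE Trans. Inf. Theory* 69, 2023.

[9] V. Kargin. The norm of products of free random variables. *Probab. Theory Relat. Fields* 139, 2007.

[10] M. Kech and F. Krahmer. Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems. arXiv:1603.07316, 2016.

[11] C. Lancien and A. Winter. Approximating quantum channels by completely positive maps with small Kraus rank. arXiv:1711.00697, 2017.

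[12] Y. Li, K. Lee and Y. Bresler. Optimal sample complexity for stable matrix recovery. arXiv:1602.04396, 2016.

[13] A. Montanari and E. Subag. Solving overparametrized systems of random equations: I. arXiv:2306.13326, 2023.

[14] T. Nuradha, S. Bhalerao and F. Leditzky. Privacy-utility tradeoffs with quantum local differential privacy. arXiv:2602.10510, 2026.

[15] K. R. Parthasarathy. On the maximal dimension of a completely entangled subspace for finite level quantum systems. *Proc. Indian Acad. Sci. Math. Sci.* 114, 2004.

[16] C. Schön, E. Solano, F. Verstraete, J. I. Cirac and M. M. Wolf. Sequential generation of entangled multiqubit states. *Phys. Rev. Lett.* 95, 2005.

[17] S. Wen, C. E. Häggblom and X. Yang. Universality of smallest singular values of random row submatrices and phase retrieval problems. arXiv:2611.06736, 2026.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Put $\omega=\mathcal E(I/N)$. Every unit vector $\psi$ satisfies $\psi\psi^\dagger\le I$, so $\psi^\dagger\omega\psi\ge F(\mathcal E)/N>0$. Thus $\omega$ is invertible. QLDP gives $e^{-\varepsilon}\omega\le\mathcal E(\rho)\le e^\varepsilon\omega$ for every state $\rho$.

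Take a minimal Kraus representation and define

$$f(x,y)=e^{-\varepsilon/2}\big(y^T\omega^{-1/2}E_kx\big)_k .$$

For unit vectors $x,y$,

$$|f(x,y)|^2=e^{-\varepsilon}\,\bar y^\dagger\omega^{-1/2}\mathcal E(xx^\dagger)\,\omega^{-1/2}\bar y\in[e^{-2\varepsilon},1].\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* Choose orthonormal eigenbases $A^\dagger Av_i=s_iv_i$ and $AA^\dagger w_l=s'_lw_l$. The list $(s'_l)$ consists of the list $(s_i)$ and $m$ extra zeros. Write $H[s',s]=(H(s')-H(s))/(s'-s)$, with $H[s,s]=H'(s)$. We claim that

$$\Delta\Phi(0)=\sum_{l,i}H[s'_l,s_i]\,|w_l^\dagger Bv_i|^2. \tag{2}$$

Put $A_\zeta=A+\zeta B$. For $h(s)=s^k$ we have $\partial\Phi/\partial\bar\zeta=k\operatorname{tr}\big(B^\dagger A_\zeta(A_\zeta^\dagger A_\zeta)^{k-1}\big)$. Differentiating each of the $k$ factors $A_\zeta$ gives

$$\Delta\Phi(0)=k\sum_{j=0}^{k-1}\operatorname{tr}\big(B^\dagger(AA^\dagger)^jB(A^\dagger A)^{k-1-j}\big).$$

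This is (2) for $H(s)=ks^k$. The formula for $\partial\Phi(0)$ follows in the same way. By linearity, both formulas hold for polynomials.

For a polynomial $h$ and a Hermitian matrix $X$ with eigenvalues $\lambda_i\in[0,R]$, consider $\operatorname{tr}h(X)$. Its first two derivatives in a Hermitian direction $Y$ are $\operatorname{tr}(h'(X)Y)$ and $\sum_{i,j}h'[\lambda_i,\lambda_j]|Y_{ij}|^2$, with $Y$ written in an eigenbasis of $X$. Both are controlled by the $C^2[0,R]$ norm of $h$. Hence, if polynomials converge to $h$ in $C^2[0,R]$ with $R$ large enough, the corresponding functions $\Phi$ converge in $C^2$ on any given disc. This proves the regularity of $\Phi$ and both formulas for every $C^2$ function $h$.

By the mean value theorem, $H[s'_l,s_i]\ge-L$ always, and $H[s'_l,s_i]\ge0$ when $s'_l,s_i\ge a$. The negative terms of (2) therefore lie in the union of $\nu_a(A)$ columns and $\nu_a(A)+m$ rows of the matrix $(w_l^\dagger Bv_i)$. Each row and each column has squared norm at most $\|B\|^2$. $\square$

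### A.3 Proof of Lemma 3

*Proof.* Let $H(s)=1-(1-s/a)_+^2$, and let $h$ be a primitive of $H(s)/s$. Thus $h'(s)=2/a-s/a^2$ on $[0,a]$ and $h'(s)=1/s$ on $[a,\infty)$, so $h$ is $C^2$. We have $0\le H'\le2/a$ everywhere. On $[a,\infty)$ we have $H=1$ and $H'=0$.

Let $z=(x,y)$ minimize $\operatorname{tr}h(J(z)^\dagger J(z))$ over the compact set $\mathbb S$. Choose unit vectors $u\perp x$ and $v\perp y$. Put $A=J(x,y)$, $B=J(u,v)$ and $\nu=\nu_a(A)$. The point

$$z_\zeta=\frac{(x+\zeta u,\ y+\zeta v)}{\sqrt{1+|\zeta|^2}}$$

lies in $\mathbb S$, and $J(z_\zeta)=(A+\zeta B)/\sqrt{1+|\zeta|^2}$. With $\Phi$ as in Lemma 2, minimality gives

$$\Phi(0)\le\operatorname{tr}h\big(J(z_\zeta)^\dagger J(z_\zeta)\big)=\Phi(\zeta)-|\zeta|^2\operatorname{tr}H(A^\dagger A)+o(|\zeta|^2).$$

The average of $\Phi$ over the circle $|\zeta|=r$ is $\Phi(0)+r^2\Delta\Phi(0)+o(r^2)$. Therefore

$$\Delta\Phi(0)\ge\operatorname{tr}H(A^\dagger A)\ge2N-\nu .$$

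By (1), $\|B\|^2\le2$. Lemma 2, applied to $-h$ with $L=2/a$, gives $\Delta\Phi(0)\le\frac4a(2\nu+m)$. Combining the two bounds yields $2aN\le(8+a)\nu+4m\le9\nu+4m$. $\square$

### A.4 Proof of Lemma 4

*Proof.* Set

$$b=\gamma^2/2=3a,\qquad\beta=100/\gamma^2,\qquad h(s)=(1-s/b)_+^3 .$$

The function $h$ is $C^2$ and nonincreasing. For $z=(x,y)\in\mathbb S$ define

$$D(z)=\operatorname{tr}h\big(J(z)^\dagger J(z)\big),\qquad W(z)=D(z)\,|f(x,y)|^{-2\beta}.$$

We have $0\le h\le1$, with $h\ge8/27$ on $[0,a]$ and $h=0$ on $[b,\infty)$. Hence

$$\tfrac8{27}\,\nu_a(J(z))\le D(z)\le\nu_b(J(z)). \tag{3}$$

Let $z=(x,y)$ maximize $W$ over $\mathbb S$. We claim that $D(z)\le m+3$. The claim proves the lemma, because every $z'\in\mathbb S$ then satisfies

$$\tfrac8{27}\,\nu_a(J(z'))\le D(z')\le W(z')\le W(z)\le(m+3)\gamma^{-2\beta}.$$

Suppose instead that $D(z)>m+3$, and put $A=J(z)$.

*Choice of direction.* By (3), the eigenvectors of $A^\dagger A$ with eigenvalues below $b$ span a space of dimension at least four. This space contains a vector $(u,v)$ with $|u|^2+|v|^2=1$ that satisfies the three complex linear conditions

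$$x^\dagger u=0,\qquad y^\dagger v=0,\qquad\operatorname{tr}\big(h'(A^\dagger A)A^\dagger J(u,v)\big)=0. \tag{4}$$

Put $B=J(u,v)$. Then $|A(u,v)|^2\le b$, and $\|B\|\le1$ by (1).

*A function with a local maximum.* Let $\Phi$ be as in Lemma 2, and define

$$q(\zeta)=|f(x+\zeta u,y+\zeta v)|^2,\qquad\alpha_1=\sqrt{1+|\zeta|^2|u|^2},\qquad\alpha_2=\sqrt{1+|\zeta|^2|v|^2}.$$

By (4), the point $z_\zeta=\big((x+\zeta u)/\alpha_1,\ (y+\zeta v)/\alpha_2\big)$ lies in $\mathbb S$. Moreover,

$$J(z_\zeta)=(A+\zeta B)\operatorname{diag}(\alpha_2^{-1}I,\ \alpha_1^{-1}I).$$

Multiplication by a contraction cannot increase any singular value. Since $h$ is nonincreasing, $D(z_\zeta)\ge\Phi(\zeta)$, with equality at $\zeta=0$. Near $0$, the function

$$\Lambda(\zeta)=\ln\Phi(\zeta)-\beta\ln q(\zeta)+\beta\ln(\alpha_1^2\alpha_2^2)$$

is $C^2$ and satisfies $\Lambda(\zeta)\le\ln W(z_\zeta)\le\ln W(z)=\Lambda(0)$. Consequently,

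$$\Delta\Lambda(0)\le0. \tag{5}$$

*The three terms of the Laplacian.* For a positive function $g$, we have $\Delta\ln g=\Delta g/g-|\partial g|^2/g^2$.

For the first term, $H(s)=sh'(s)$ has derivative $-\frac3b(1-\frac sb)(1-\frac{3s}b)$ on $[0,b]$ and derivative zero beyond $b$. Thus $H'\ge-3/b$ everywhere, and $H'\ge0$ on $[a,\infty)$. The last condition in (4) says that $\partial\Phi(0)=0$. Lemma 2, inequality (3) and the assumption $m<D(z)$ give

$$\Delta\ln\Phi(0)\ge-\frac3b\cdot\frac{2\nu_a(A)+m}{D(z)}\ge-\frac3b\Big(\frac{27}4+1\Big)\ge-\frac{47}{\gamma^2}.$$

For the second term, bilinearity gives $q(\zeta)=|f(x,y)+\zeta A(u,v)+\zeta^2f(u,v)|^2$. Hence

$$\Delta\ln q(0)\le\frac{|A(u,v)|^2}{|f(x,y)|^2}\le\frac b{\gamma^2}=\frac12 .$$

For the third term, $\Delta\ln(\alpha_1^2\alpha_2^2)$ equals $|u|^2+|v|^2=1$ at $\zeta=0$.

Adding the three terms gives $\Delta\Lambda(0)\ge-47/\gamma^2+\beta/2=3/\gamma^2>0$. This contradicts (5). $\square$

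### A.5 Proof of Theorem 1

*Proof.* Let $a=\gamma^2/6$. If $m>aN/4=\gamma^2N/24$, the conclusion already holds. Otherwise, Lemma 3 gives a point $z$ with $\nu_a(J(z))\ge aN/9=\gamma^2N/54$. Lemma 4 then yields

$$m+3\ge\frac8{27}\cdot\frac{\gamma^2N}{54}\cdot\gamma^{200/\gamma^2}\ge\frac N{200}\,\gamma^{202/\gamma^2}.\qquad\square$$

### A.6 Proof of Theorem 2

*Proof.* Let $K=K(\mathcal E)$, so that $K\ge2N-1$ by Proposition 1. Take $f$ from Lemma 1, and append a zero coordinate if $K=2N-1$. Theorem 1 applies with $\gamma=e^{-\varepsilon}$ and $m=\max(K-2N,0)\le K-2N+1$. It gives $K-2N+4\ge\eta(\varepsilon)N$. $\square$

### A.7 Proof of Theorem 3

We first record a standard net estimate, which is also used in Section A.10.

**Lemma 5.** For $0<\delta\le1$ and $p\ge2$, there is a set $\mathcal X_{p,\delta}$ of at most $(2/\delta)^{2p-2}$ unit vectors in $\mathbb C^p$ with the following property. Let $f$ be a vector-valued bilinear map on $\mathbb C^p\times\mathbb C^{p'}$, and let $\mu$ be the maximum of $|f|$ on pairs of unit vectors. For all unit vectors $x,y$, there is a pair $(x_0,y_0)\in\mathcal X_{p,\delta}\times\mathcal X_{p',\delta}$ with

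$$\big|\,|f(x,y)|-|f(x_0,y_0)|\,\big|\le2\delta\mu .$$

*Proof.* In the metric $\sqrt{1-|x^\dagger x'|^2}$ on projective space, a ball of radius $r$ has normalized volume $r^{2p-2}$. A maximal $\delta$-separated set is therefore a $\delta$-net of the stated size. If $x$ is within $\delta$ of $x_0$, then $x=cx_0+x'$ with $|c|\le1$ and $|x'|\le\delta$. The same holds with $x$ and $x_0$ exchanged. Apply this to each argument of $f$ in turn. $\square$

*Proof of Theorem 3.* Let $U_1,\dots,U_K$ be independent Haar unitaries, and define

$$\mathcal R(\rho)=\frac1K\sum_kU_k\rho U_k^\dagger,\qquad f(x,y)=\sqrt{N/K}\,\big(y^TU_kx\big)_k .$$

Then $|f(x,y)|^2=N\,\bar y^\dagger\mathcal R(xx^\dagger)\bar y$.

Fix unit vectors $x,y$. The variables $\xi_k=y^TU_kx$ are independent, with density $\frac{N-1}\pi(1-|\xi|^2)^{N-2}\le N/\pi$ on the unit disc. Their moments satisfy $\mathbb E|\xi_k|^{2j}\le j!/N^j$, so $\mathbb Ee^{N|\xi_k|^2/2}\le2$. Markov's inequality and the volume formula for a ball in $\mathbb C^K$ give, for $\lambda>0$,

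$$\Pr[\,|f(x,y)|>\lambda\,]\le\big(2e^{-\lambda^2/2}\big)^K,\qquad\Pr[\,|f(x,y)|\le\lambda\,]\le\frac{(K\lambda^2)^K}{K!}\le(e\lambda^2)^K .$$

For $\delta=1/4$ there are at most $8^{4N-4}\le64^K$ net pairs. The probability that $|f|>7/2$ at one of them is at most $(128e^{-49/8})^K<1/2$. Outside this event, Lemma 5 gives $\mu\le7$.

Put $r=K-2N+2\ge1$ and $\tau=e^{-5K/r}$. For $\delta=\tau/14$, the probability that $|f|\le2\tau$ at some net pair is at most

$$(28/\tau)^{2(K-r)}(4e\tau^2)^K=784^{-r}(3136e)^Ke^{-10K}<1/784 .$$

Choose the unitaries so that neither event occurs. Lemma 5 gives $\tau\le|f|\le7$ on all pairs of unit vectors. By convexity,

$$\tau^2I/N\le\mathcal R(\rho)\le49I/N\qquad\text{for all states }\rho .$$

Replacing each $U_k$ by $U_1^\dagger U_k$ preserves these bounds, so we may assume $U_1=I$.

Let $p=F^*(\varepsilon)$ and $\mathcal E(\rho)=p\rho+(1-p)\mathcal R(\rho)$. This is a mixture of the same $K$ unitaries, and both of its utilities are at least $p$. Its outputs lie between $(1-p)\tau^2I/N$ and $(p+49(1-p)/N)I$. Therefore

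$$e^{\varepsilon^*(\mathcal E)}\le\tau^{-2}\Big(\frac{Ne^\varepsilon}{N-1}+49\Big)\le51\,e^{\varepsilon+10K/r}.$$

Since $\ln51<4$, the theorem follows. $\square$

### A.8 Proof of Corollary 1

*Proof.* If $\varepsilon_{\min}(N,K_N)<\varepsilon$ for all $N$, Theorem 2 gives $\liminf K_N/N\ge2+\eta(\varepsilon)$. Conversely, if $\liminf K_N/N>2$, then $K_N/(K_N-2N+2)$ is bounded, and Theorem 3 applies.

Item 1 follows from Proposition 1. The upper bounds in items 2 and 3 are Theorem 3 with $\varepsilon=0$, for $K=2N$ and $K=4N$. For a mechanism of rank at most $2N$, Theorem 2 gives $\eta(\varepsilon)N\le4$. This says $202\,\varepsilon e^{2\varepsilon}\ge n\ln2-\ln800$, which implies the lower bound in item 2. $\square$

### A.9 Proof of Theorem 4

*Proof.* Let $A_{j,0},A_{j,1}$ be Kraus matrices for step $j$. As in Section A.1, $\omega=\mathcal E(I/N)$ is invertible. For $w\in\{0,1\}^t$, put

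$$A_w=\omega^{-1/2}A_{t,w_t}\cdots A_{1,w_1}.$$

Then $\sum_w\operatorname{tr}(A_wA_w^\dagger)=N^2$. Viewing each $A_w$ as a vector with an output index and an input index, we obtain a unit vector $\Theta=N^{-1}\sum_wA_w\otimes|w\rangle$.

Let $c$ be a tensor product of $t$ independent Haar-random qubit states, and put $M=\sum_w\bar c_wA_w$. For unit vectors $x,y$, the Cauchy–Schwarz inequality and QLDP give $|y^\dagger Mx|^2\le\sum_w|y^\dagger A_wx|^2\le e^\varepsilon$. Hence

$$\mathbb E\operatorname{tr}\big((M^\dagger M)^2\big)\le e^\varepsilon\,\mathbb E\operatorname{tr}(M^\dagger M)=e^\varepsilon N^22^{-t}. \tag{6}$$

The second tensor moment of a Haar-random qubit state is $(I+\mathrm{SWAP})/6$. Expanding the product over the $t$ qubits gives

$$\mathbb E\operatorname{tr}\big((M^\dagger M)^2\big)=N^46^{-t}\sum_{S\subseteq[t]}\operatorname{tr}(\Theta_S^2), \tag{7}$$

where $[t]=\{1,\dots,t\}$, and $\Theta_S$ is the reduced state of $\Theta$ on the input index and the qubits in $S$.

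For $0\le i\le t$, the state $\Theta_{[i]}$ has rank at most $N$. Indeed, the first $i$ steps are joined to the remaining factors by one summation index with $N$ values. Moving one qubit across a cut at most doubles the Schmidt rank. Thus

$$\operatorname{tr}(\Theta_S^2)\ge N^{-1}2^{-d(S)},\qquad d(S)=\min_{0\le i\le t}|S\triangle[i]|. \tag{8}$$

We group the sets $S$ by the smallest index that attains this minimum. Fix $i$, and draw $S$ with probability $(2/3)^t2^{-|S\triangle[i]|}$. Each element of $[t]$ then lies in $S\triangle[i]$ independently with probability $1/3$. As $j$ moves away from $i$ to the left and to the right, the differences $|S\triangle[j]|-|S\triangle[i]|$ form two independent $\pm1$ walks, each stepping up with probability $2/3$.

Such a walk stays nonnegative with probability at least $1/2$. It stays strictly positive after its start with probability at least $1/3$. So $i$ is the smallest minimizer with probability at least $1/6$. Summing over $i$ gives

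$$\sum_S2^{-d(S)}\ge\frac{t+1}6\Big(\frac32\Big)^t. \tag{9}$$

Equations (6)–(9) yield $e^\varepsilon N^22^{-t}\ge N^34^{-t}(t+1)/6$, which is the first claim. For the second, Proposition 1 gives $t\ge n+1$, and $\log_26<3$. $\square$

### A.10 Proof of Theorem 5

*Proof.* Choose $0<\theta\le1/18$ so small that $\kappa=\big(\frac{1+9\theta}{1-9\theta}\big)^2$ satisfies $\kappa^2\le e^\varepsilon$. Let $L$ and $Q$ be the least powers of two with

$$L\ge5\theta^{-2}\ln(2/\theta),\qquad Q\ge4Ln/\theta .$$

Put $M=N/Q$, and define the integer $s$ by $2^s=LM/Q$.

We may assume that $n$ is large enough that $s\ge1$. For the finitely many other values of $n$, complete depolarization takes $2n$ steps, which we absorb into $C(\varepsilon)$. Note that $2^s\le M$ and $s\le n$. Write $\mathbb C^N=\mathbb C^M\otimes\mathbb C^Q$ and $V=\mathbb C^M\otimes|0\rangle$.

Let $Z_d$ be the average of $d$ independent exponential variables of mean one. Its exact moments, for integers $1\le k\le d/2$, and the Chernoff bound give

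$$\mathbb EZ_d^{\pm k}\le e^{2k^2/d},\qquad\Pr\big[\,|\sqrt{Z_d}-1|>\theta\,\big]\le2e^{-\theta^2d}. \tag{10}$$

*Step 1: nearly orthogonal branches.* For $1\le j\le s$ and $b\in\{0,1\}$, let $G_{j,b}$ be independent $N\times N$ matrices with independent centered complex Gaussian entries of variance $1/N$. Put $G_w=G_{s,w_s}\cdots G_{1,w_1}$ and

$$g_s(x,c)=\sum_{w\in\{0,1\}^s}c_wG_wx,\qquad x\in V,\quad c\in\mathbb C^{2^s}.$$

Fix unit vectors $x,c$. Split $c=(\lambda_0c^0,\lambda_1c^1)$ according to the last letter of $w$, with unit vectors $c^b$ and $\lambda_0^2+\lambda_1^2=1$. Given the first $s-1$ steps, $|g_s(x,c)|^2$ is distributed as

$$Z_N\sum_b\lambda_b^2\,|g_{s-1}(x,c^b)|^2 .$$

The functions $z\mapsto z^{\pm k}$ are convex on $(0,\infty)$. Induction and (10) therefore give $\mathbb E|g_s(x,c)|^{\pm2k}\le e^{2sk^2/N}$.

Take $k=LM\le N/2$. The choice of $Q$ gives $2sk^2/N\le\theta k/2$. By Markov's inequality,

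$$\Pr\big[\,\big||g_s(x,c)|-1\big|>\theta\,\big]\le2e^{-\theta LM/2}\le2e^{-\theta^2LM}\le2(2/\theta)^{-5M}.$$

Lemma 5 with $\delta=\theta$ involves at most $(2/\theta)^{4M}$ net pairs. We can therefore fix invertible matrices $G_{j,b}$ for which $|g_s|\in[1-\theta,1+\theta]$ at every net pair. Lemma 5 gives first $\mu\le3/2$ and then $|g_s|\in[1-4\theta,1+4\theta]$ on all pairs of unit vectors. Equivalently, for every unit $x\in V$, the $N\times2^s$ matrix with columns $G_wx$ has all its singular values in $[1-4\theta,1+4\theta]$.

*Step 2: flat reduced states.* Let $G$ be a further $N\times N$ complex Gaussian matrix, with entry variance $1/(LM)$. For $x\in V$ and $y\in\mathbb C^M$, put

$$f(x,y)=\big((y^T\otimes I_Q)GG_wx\big)_w .$$

For a unit vector $y$, the matrix $(y^T\otimes I_Q)G$ has independent Gaussian entries of the same variance. Since $Q2^s=LM$, Step 1 shows that, for unit $x,y$, the norm $|f(x,y)|$ lies between $(1-4\theta)\sqrt Z$ and $(1+4\theta)\sqrt Z$, where $Z$ is distributed as $Z_{LM}$.

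By (10) and the same union bound, we can fix an invertible $G$ with $|f|\in[1-6\theta,1+6\theta]$ at every net pair. Again $\mu\le3/2$, so $|f|\in[1-9\theta,1+9\theta]$ on all pairs of unit vectors. Consequently, for every nonzero $x\in V$, the matrix

$$\sigma_x=\operatorname{tr}_{\mathbb C^Q}\sum_wGG_wxx^\dagger G_w^\dagger G^\dagger$$

has condition number at most $\kappa$.

*Step 3: trace preservation.* We use the usual normalization of a matrix product state [16]. Put $A_{j,b}=G_{j,b}$ for $j<s$ and $A_{s,b}=GG_{s,b}$. Define

$$S_s=I,\qquad S_{j-1}=\sum_bA_{j,b}^\dagger S_jA_{j,b},\qquad\tilde A_{j,b}=S_j^{1/2}A_{j,b}S_{j-1}^{-1/2}.$$

Each $S_j$ is positive definite, and each pair $\tilde A_{j,0},\tilde A_{j,1}$ defines a mechanism. The composition of these $s$ mechanisms has Kraus matrices $GG_wS_0^{-1/2}$.

*Step 4: the mechanism.* Let $\mathcal E$ perform three stages.

1. Reset the $\log_2Q$ qubits of the second tensor factor to $|0\rangle$, using one step per qubit.
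2. Apply a unitary that takes $V$ onto $S_0^{1/2}V$, followed by the $s$ mechanisms of Step 3. The unitary is absorbed into the first of them.
3. Completely depolarize the second tensor factor, using one fair bit flip and one fair phase flip per qubit.

Every step has Kraus rank at most two. The number of steps is

$$s+3\log_2Q=n+\log_2Q+\log_2L\le n+\log_2n+\log_2(8L^2/\theta).$$

A pure state in $S_0^{1/2}V$ has the form $S_0^{1/2}x$ with $x\in V$. It produces the output $\sigma_x\otimes I/Q$, which has trace one and condition number at most $\kappa$. By convexity,

$$I/(\kappa N)\le\mathcal E(\rho)\le\kappa I/N\qquad\text{for every state }\rho .$$

Hence $\varepsilon^*(\mathcal E)\le2\ln\kappa\le\varepsilon$ and $F(\mathcal E)\ge1/(\kappa N)\ge e^{-\varepsilon}/N$. Finally, $F^*(\varepsilon)\le e^\varepsilon/N$. $\square$
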